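# ON SHORT PROOFS OF CONVERGENCE AND FINITENESS FOR CHEBOTAREV'S PENALTY FUNCTION METHOD UNDER A HAAR-TYPE CONDITION

Claude

*Autonomous unpublished manuscript*

## PREFACE

A quadratic penalty function with a fixed coefficient usually gives only an approximate solution to a linear program. In a 1977 memorandum, S. Chebotarev described a way to reach the exact solution. One minimizer is computed by an iteration with a constant matrix, and the trajectory of minimizers is then followed from corner to corner.

This paper gives a short and complete justification of that method under the assumptions of the memorandum. The factorization schemes which implement it are not discussed.

## ABSTRACT

We consider a linear program with a unique solution whose data satisfy Chebotarev's Haar-type condition. We prove that the penalty function has a unique minimizer, that his iteration converges to it from every starting vector, and that his corner-point algorithm stops at the exact solution. For the last statement, steps of length zero must be allowed and restarts must lower the penalty parameter. All three proofs rest on one scalar inequality and one rank lemma.

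## 1. INTRODUCTION

The theory in [1] consists of three statements. Theorem 1 of [1] gives uniqueness of the minimizer. Theorem 2 of [1], the principal theorem proved there, gives convergence of the iteration; its proof examines four index sets case by case and then applies Zangwill's convergence theorem. The third statement, finiteness of the algorithm, is announced as the main result, but for its justification the reader is sent to [2] and [3]. Below these are Theorems 1, 3 and 2, respectively. Related finite penalty algorithms were later developed by Pınar [4], [5].

The shortest earlier route to convergence known to us treats the iteration as a product of two resolvents. It goes back to Cheney and Goldstein [6] for projections and to Bruck and Reich [7] in general; see [8, Corollary 2.4]. One shows that each factor is firmly nonexpansive, passes to the product, and argues with a cluster point. A separate proof of uniqueness is then needed.

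Here convergence is obtained by squaring one equation and inverting one matrix. The estimate produced by the squaring is the classical one, written for this case. The saving comes from Lemma 1, which is needed anyway for the algorithm to be defined. It replaces the cluster-point argument, and it makes uniqueness and a geometric rate by-products of the convergence proof. The idea of the lemma is akin to the general position argument for the lasso [9].

The difficulty in proving finiteness lies at degenerate corners. For related path-following methods these have been handled by solving a nonnegative least squares problem at each corner [10], or by reduction to a linear complementarity problem and an appeal to Murty's theorem [11]. We borrow Murty's least-index rule [12] (see Rohn [13] for a short proof of its finiteness), together with the device, familiar from Bland [14], of examining the largest index in a cycle. In our setting this takes one inner product and no auxiliary problem.

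None of the cited results is used in the proofs. We have not seen the proofs in [2]-[5] and make no comparison with them.

## 2. A RANK LEMMA AND UNIQUENESS OF THE MINIMIZER

The problem is

$$\min p^Tx \quad\text{subject to}\quad Ax=b,\quad x\ge 0, \tag{1}$$

where $A$ is $m\times n$ with $m<n$. Let $\tilde A$ be $A$ with $p^T$ appended as a last row. In Sections 2-4 we make the two assumptions of [1]:

**(U)** Problem (1) has exactly one solution $\bar x$.

**(H)** Every $m+1$ columns of $\tilde A$ are linearly independent.

Write $s_+=\max(s,0)$ and $s_-=\min(s,0)$, so that $s=s_++s_-$. For vectors these operations act coordinatewise. The penalty function is

$$F(q,x)=qp^Tx+\tfrac12\|Ax-b\|^2+\tfrac12\|x_-\|^2 . \tag{2}$$

It is convex and differentiable in $x$. With $d=A^Tb$, its minimizers are therefore the solutions of

$$A^TAx+x_-=d-qp. \tag{3}$$

The scalar inequality we need is

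$$(s-t)(s_--t_-)\ \ge\ (s_--t_-)^2 . \tag{4}$$

The two sides differ by $(s_+-t_+)(s_--t_-)$, which is nonnegative because $s_+$ and $s_-$ are nondecreasing in $s$.

For $J\subseteq\{1,\dots,n\}$, let $\theta_J$ be the diagonal matrix with ones in the positions $i\in J$ and zeros elsewhere. Put

$$C_J=A^TA+\theta_J,\qquad E_J=\{x:\ x_i\le0 \text{ for } i\in J,\ \ x_i\ge 0\text{ for } i\notin J\}.$$

On the orthant $E_J$ we have $x_-=\theta_Jx$, so there (3) reads

$$C_Jx=d-qp. \tag{5}$$

**Lemma 1.** *If $z\in E_J$ solves (3) for some $q>0$, then $C_J$ is positive definite.*

Proof: Let $r=Az-b$, and let $A^i$ denote column $i$ of $A$. By (3),

$$r^TA^i+qp_i=0\qquad\text{for } i\notin J. \tag{6}$$

So the columns of $\tilde A$ with $i\notin J$ are orthogonal to the nonzero vector $(r,q)\in\mathbb R^{m+1}$. By (H) there are at most $m$ of them. Since $n\ge m+1$, they are part of a set of $m+1$ columns, and hence independent.

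If $h^TC_Jh=0$, then $Ah=0$ and $h_i=0$ for $i\in J$. Now (6) gives $p^Th=0$. Thus $\tilde Ah=0$, and so $h=0$. ||

**Theorem 1.** *Under (U) and (H), the function $F(q,\cdot)$ has exactly one minimizer $x(q)$ for each $q>0$.*

Proof: Existence, which is taken for granted in [1], follows if the closed convex set $\{x: F(q,x)\le F(q,0)\}$ is bounded. If it were not, it would contain a ray $\{th: t\ge0\}$ with $h\neq0$, that is,

$$\tfrac12t^2\left(\|Ah\|^2+\|h_-\|^2\right)+t\left(qp^Th-b^TAh\right)\le0\qquad\text{for all } t\ge0 .$$

Then $Ah=0$, $h\ge0$ and $p^Th\le0$, so $\bar x+h$ solves (1), contrary to (U).

Let $x$ and $z$ solve (3). Subtracting the equations, multiplying by $(x-z)^T$ and using (4), we get

$$0\ge\|A(x-z)\|^2+\|x_--z_-\|^2.$$

Hence $x$ and $z$ have the same set $J$ of negative coordinates. Both solve (5), which is nonsingular by Lemma 1. ||

## 3. FINITENESS OF THE CORNER-POINT ALGORITHM

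The algorithm keeps a number $Q>0$ and a set $J$ with $x(Q)\in E_J$. To *start at $Q$* means to find $x(Q)$, as in Section 4, and take $J=\{i: x_i(Q)<0\}$.

For such a pair, Lemma 1 lets us define

$$l_J(q)=C_J^{-1}(d-qp),\qquad y_J=l_J(0). \tag{7}$$

The values $q\ge0$ with $l_J(q)\in E_J$ form a closed interval containing $Q$. By (5), $l_J(q)=x(q)$ at the positive points of this interval. Since there are finitely many sets $J$, the trajectory $x(q)$ is piecewise linear.

Let $Q_J$ be the left end of the interval. When $Q_J>0$, we say that $i$ *blocks* $J$ if $x_i(Q_J)=0$ and $(y_J)_i$ violates the sign condition of $E_J$. Some index blocks, since otherwise $l_J(q)$ would stay in $E_J$ for $q$ slightly below $Q_J$.

Start at any $Q_0>0$ and repeat the following step.

1) If $Q_J=0$, stop and return $y_J$.

2) Otherwise put $Q=Q_J$ and *switch* the smallest blocking index $k$: add it to $J$ if it is absent, and remove it if it is present. Since $x_k(Q)=0$, the new orthant contains $x(Q)$.

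3) If several indices block, one may, in place of 2), start afresh at any $Q$ with $0<Q<Q_J$.

Option 3) is the way ties are treated in [1]. The theorem allows either option at every tie.

**Theorem 2.** *Under (U) and (H), the algorithm 1)-3) stops after at most $2^n$ steps and returns $\bar x$.*

Proof: We show first that no set occurs twice. The number $Q_J$ depends only on $J$. It does not increase at a switch, and it decreases strictly at a restart. So a cycle would consist of switches only, all made at one point $z=x(Q)$.

Let $k$ be the largest index switched in the cycle. It is added to some set $J$ and removed from some set $K$. Put $u=y_J$ and $w=y_K$, so that $u_k<0<w_k$. From $C_Ju=d=C_Kw$ we obtain

$$0=\|A(u-w)\|^2+\sum_i(u_i-w_i)(\theta_Ju-\theta_Kw)_i . \tag{8}$$

The term with $i=k$ equals $(w_k-u_k)w_k>0$. If $i$ lies in both or neither of $J$ and $K$, its term is $(u_i-w_i)^2$ or $0$. Any other $i$ is switched in the cycle, so $z_i=0$ and $i<k$. By the rule in 2) it blocks neither $J$ nor $K$. Its term is therefore $(u_i-w_i)((u_i)_--(w_i)_-)$, which is nonnegative by (4). This contradicts (8).

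Hence the algorithm reaches a set $J$ with $Q_J=0$ within $2^n$ steps. For small $q>0$ the point $l_J(q)$ minimizes $F(q,\cdot)$. So for every feasible $x$,

$$q\,p^Tl_J(q)\ \le\ F(q,l_J(q))\ \le\ F(q,x)=q\,p^Tx .$$

Letting $q\to0$ gives $F(0,y_J)=0$, so $y_J$ is feasible. Dividing by $q$ first gives $p^Ty_J\le p^Tx$, so $y_J$ is optimal. ||

When $Q_J<Q$, the computation of $Q_J$ and the switch are exactly formulas (10)-(14) of [1]. Our description corrects [1] in two degenerate situations. First, a restart must lower $Q$, since otherwise it only returns the same point. Second, we allow steps of length zero, $Q_J=Q$, which the strict inequality in formula (12) of [1] overlooks.

Without the second correction the statement is false. Take $A=(1,-1)$, $b=1$, $p=(3,-2)^T$ and $Q_0=1$. Then (U) and (H) hold, $x(1)=(-1,0)^T$, and $l_{\{1\}}(q)=(-q,\,q-1)^T$. Formula (12) of [1] ignores the zero at $q=1$ and leads to the infeasible point $(0,-1)^T$. The algorithm above visits $\{1\},\{1,2\},\{2\}$, with $Q_J=1,\tfrac14,0$, and returns $\bar x=(1,0)^T$.

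## 4. CONVERGENCE OF THE STARTING ITERATION

Fix $Q_0>0$ and put $\bar C=I+A^TA$. The process (17)-(18) of [1] is

$$\bar Cx^{k+1}=x^k_++d-Q_0p. \tag{9}$$

Adding $x_+$ to both sides of (3) shows that the fixed points of (9) are the solutions of (3) with $q=Q_0$.

**Theorem 3.** *Under (U) and (H), the sequence (9) converges to $x(Q_0)$ for every $x^0$.*

Proof: Let $z$ be a solution of (3) with $q=Q_0$. Put $e^k=x^k-z$ and $v^k=x^k_--z_-$. Subtracting the equation for $z$ from (9) gives

$$e^{k+1}+A^TAe^{k+1}=e^k-v^k. \tag{10}$$

Take squared norms. Since $(e^k)^Tv^k\ge\|v^k\|^2$ by (4),

$$\|e^{k+1}\|^2+2\|Ae^{k+1}\|^2\ \le\ \|\bar Ce^{k+1}\|^2\ \le\ \|e^k\|^2-\|v^k\|^2. \tag{11}$$

Summing over $k$ shows that $Ae^k\to0$ and $v^k\to0$.

Let $J=\{i:z_i<0\}$. For $i\in J$ we have $(x^k_i)_-\to z_i<0$, so eventually $x_i^k<0$ and $e^k_i=v^k_i$. By Lemma 1, for large $k$,

$$e^k=C_J^{-1}\left(A^TAe^k+\theta_Jv^k\right),$$

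and the right side tends to zero. ||

The proof uses only the existence part of Theorem 1. Since $z$ was an arbitrary solution and a sequence has only one limit, it proves the uniqueness part again.

It also gives a geometric rate. Let $\lambda>0$ be the smallest eigenvalue of $C_J$. Once $k\ge1$ and $\theta_Je^k=\theta_Jv^k$, the two halves of (11) yield

$$\|\bar Ce^{k+1}\|^2\le\|\bar Ce^k\|^2-2\|Ae^k\|^2-\|\theta_Je^k\|^2\le\left(1-\frac{\lambda}{\|\bar C\|^2}\right)\|\bar Ce^k\|^2 .$$

Finally, $x(Q_0)$ can be found exactly after finitely many iterations. At iteration $k$ put $K=\{i:x^k_i<0\}$, and test whether $C_K$ is nonsingular and $C_K^{-1}(d-Q_0p)\in E_K$. If so, this vector solves (3) and equals $x(Q_0)$. For large $k$, every nonzero coordinate of $x(Q_0)$ has the sign of the same coordinate of $x^k$. Then $x(Q_0)\in E_K$, and the test succeeds by Lemma 1. Thus the starts and restarts of Section 3 take finitely many arithmetic operations as well.

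## 5. RELAXATION OF THE ASSUMPTIONS

The standing hypothesis of [1] might also be read as mere uniqueness of $x(q)$, without (H). We show that nothing is lost under that reading.

For convergence to a solution of (3), it is enough that one exists. Estimate (11) did not use (U) or (H). It shows that $x^k$ is bounded and that every cluster point $z'$ satisfies $Az'=Az$ and $z'_-=z_-$. So $z'$ solves (3). By (11) with $z'$ in place of $z$, the distance $\|x^k-z'\|$ is nonincreasing, and hence $x^k\to z'$. This is the classical ending, as in [6].

For the algorithm to be defined, $C_J$ must be nonsingular at each start. Contrary to a remark in [1], uniqueness alone does not ensure this: take $A=(1,1)$, $b=0$, $p=0$. So suppose only that (1) is feasible and that each start is made at a minimizer for which $C_J$ is nonsingular.

Switches then preserve nonsingularity. This is clear when an index is added. If a blocking index $k$ is removed from $J$ and $C_{J\setminus\{k\}}h=0$, then $Ah=0$, and

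$$h_k(y_J)_k=h^TC_Jy_J=h^TA^Tb=0 .$$

Since $(y_J)_k>0$, we get $h_k=0$. Hence $C_Jh=0$ and $h=0$.

The new line passes through the old corner, because coordinate $k$ vanishes there. The proof of Theorem 2 therefore applies with $l_J(q)$ in place of $x(q)$, and the algorithm returns an optimal solution of (1) within $2^n$ steps.

## 6. CONCLUSION

Under (U) and (H), the matrix $C_J$ is positive definite for every orthant that the trajectory meets. Given this fact, uniqueness, convergence and the absence of cycles each follow by subtracting two equations and applying (4). With the two corrections stated in Section 3, the method is finite and exact at degenerate corners too. The bound $2^n$ serves only to establish finiteness, and we make no claim about the number of steps needed in practice.

## REFERENCES

[1] Chebotarev, S., *On the Use of Matrix Factorization Techniques in Penalty Function Methods for Structured Linear Programs*, RM-77-21, International Institute for Applied Systems Analysis, Laxenburg, Austria, 1977.

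[2] Chebotarev, S.P., On the Variation of Penalty Coefficient in Linear Programs, *Automation and Remote Control*, No. 7, 1973.

[3] Polyak, B.T. and N.V. Tretyakov, On One Iterative Method for Linear Programming and Its Economic Interpretation, *Economics and Mathematical Methods*, Vol. 8 (1972), No. 5 (in Russian).

[4] Pınar, M.Ç., Linear Programming via a Quadratic Penalty Function, *Mathematical Methods of Operations Research*, Vol. 44 (1996), 345-370.

[5] Pınar, M.Ç., Piecewise-Linear Pathways to the Optimal Solution Set in Linear Programming, *Journal of Optimization Theory and Applications*, Vol. 93 (1997), 619-634.

[6] Cheney, W. and A.A. Goldstein, Proximity Maps for Convex Sets, *Proceedings of the American Mathematical Society*, Vol. 10 (1959), 448-450.

[7] Bruck, R.E. and S. Reich, Nonexpansive Projections and Resolvents of Accretive Operators in Banach Spaces, *Houston Journal of Mathematics*, Vol. 3 (1977), 459-470.

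[8] Wang, X. and H.H. Bauschke, *Compositions and Averages of Two Resolvents: Relative Geometry of Fixed Points Sets and a Partial Answer to a Question by C. Byrne*, arXiv:1003.4793, 2010.

[9] Tibshirani, R.J., The Lasso Problem and Uniqueness, *Electronic Journal of Statistics*, Vol. 7 (2013), 1456-1490.

[10] Bringmann, B., D. Cremers, F. Krahmer and M. Möller, *The Homotopy Method Revisited: Computing Solution Paths of $\ell_1$-Regularized Problems*, arXiv:1605.00071, 2016.

[11] *cvxcla: An Operator-Based Critical Line Algorithm for the Exact Mean-Variance Frontier*, arXiv:2612.22982, 2026.

[12] Murty, K.G., Note on a Bard-Type Scheme for Solving the Complementarity Problem, *Opsearch*, Vol. 11 (1974), 123-130.

[13] Rohn, J., A Short Proof of Finiteness of Murty's Principal Pivoting Algorithm, *Mathematical Programming*, Vol. 46 (1990), 255-256.

[14] Bland, R.G., New Finite Pivoting Rules for the Simplex Method, *Mathematics of Operations Research*, Vol. 2 (1977), 103-107.
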